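\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\newcommand{\D}{\mathcal{D}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\fa}{\mathrm{fa}}
\newcommand{\nd}{\mathrm{nd}}
\newcommand{\PD}{\mathrm{PD}_{\D}}
\newcommand{\Q}{\mathrm{Q}_{\D}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{A short proof of the positive definite completion theorem for directed acyclic graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ben-David and Rajaratnam showed that the perfect directed acyclic graphs are exactly those over which all partial positive definite matrices extend to covariance matrices of the associated Gaussian Bayesian network. We give a short, self-contained proof. The missing entries of $\Sigma$ are chosen to make $\Sigma L$ upper triangular, where $L$ is a lower triangular matrix read off from the data. Then $L'\Sigma L$ is both triangular and symmetric, hence diagonal, and this gives positive definiteness and the Markov property together. The proof needs no Schur complement, no induction on the graph and no result from the theory of graphical models.
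\end{abstract}

\section{Introduction}

A partial symmetric matrix has some entries prescribed, and to complete it is to supply the others. For instance,
\begin{equation}\label{eq:example}
\begin{pmatrix}1&1&?\\ 1&2&1\\ ?&1&1\end{pmatrix}
\end{equation}
becomes positive definite exactly when the missing value $t$ lies in $(0,1)$. One may also ask that the completion be the covariance matrix of a Gaussian model on a directed acyclic graph (DAG) whose edges mark the prescribed positions. The chain $3\to2\to1$ forces $t=1/2$, which is admissible. The DAG $3\to2\leftarrow1$ forces $t=0$, which is not.

Grone, Johnson, S\'a and Wolkowicz \cite{GJSW} proved that the chordal patterns are those for which positive definiteness of the fully prescribed principal blocks guarantees a positive definite completion. Ben-David and Rajaratnam \cite[Theorem 4.1]{BR} found the directed counterpart, in which perfect DAGs take the place of chordal graphs. They prove both implications by induction on the number of vertices. The Markov property is put in ordered form and translated into the matrix equations of Andersson and Perlman \cite{AP}. A Schur complement computation on a three-block partition then shows that positive definiteness survives the addition of each vertex.

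Other routes to the existence of the completion have a similar inductive core. One can combine the results of \cite{GJSW} with the equality of the directed and undirected models for a perfect DAG \cite{W}, which moves the work into the chordal theorem. One can also attach conditional distributions one at a time, as in \cite{DL,AP}, and verify inductively that the prescribed marginals are reproduced.

In the proof given here no property has to be carried from one vertex to the next. We fix a triangular matrix $L$ in advance, so that the missing entries solve a linear system by back substitution. Positive definiteness and the local Markov property are then both read from the fact that a symmetric triangular matrix is diagonal. The converse is a single variance computation.

The ingredients have a history. Sparse triangular factors describe Gaussian DAG models in Wermuth \cite{W}. Up to scaling, the columns of our $L$ are those computed by Andersen, Dahl and Vandenberghe \cite[\S4]{ADV}, who derive the triangularity of $\Sigma L$ from a positive definite completion assumed to exist. We use this relation in the opposite direction, to prove existence. That device goes back to the band method of Dym and Gohberg \cite{DG} and Gohberg, Kaashoek and Woerdeman \cite{GKW}. Our counterexample is a rescaled limiting case of the one in \cite{BR}. What this paper adds is the observation that the band argument needs only that the parents of each vertex be pairwise adjacent, that it also delivers the Markov property, and that the counterexample needs no inductive preparation.

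Notation is fixed in \S\ref{sec:pre}. The proof consists of the lemma in \S\ref{sec:tri} and the two implications in \S\ref{sec:main}. In \S\ref{sec:inv}, which the proof does not use, the same identity yields the uniqueness, inverse and determinant of the completion.

\section{Preliminaries}\label{sec:pre}

\subsection{Graphs}

Throughout, $\D$ is a DAG on $V=\{1,\dots,p\}$, labelled so that $i\to j$ implies $i>j$. The parents of $j$ form the set $\pa(j)=\{i: i\to j\}$, and its family is $\fa(j)=\pa(j)\cup\{j\}$. The set $\nd(j)$ of non-descendants consists of the vertices other than $j$ that cannot be reached from $j$ along arrows. It contains every $i>j$, and it contains the parents of each of its members.

A set of vertices is \emph{complete} if its members are pairwise adjacent. An \emph{immorality} is a configuration $a\to c\leftarrow b$ with $a$ and $b$ distinct and non-adjacent. A DAG without immoralities is \emph{perfect}. Equivalently, all its families are complete.

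\subsection{Gaussian DAG models and partial matrices}

For a matrix $M$ we write $M'$ for the transpose, $M_A$ for the principal submatrix on $A\subseteq V$, and $M\succ0$ for positive definiteness. The set $\PD$ consists of all $\Sigma\succ0$ for which $X\sim\mathrm N_p(0,\Sigma)$ has the directed local Markov property
\begin{equation}\label{eq:markov}
X_j\perp\!\!\!\perp X_{\nd(j)}\mid X_{\pa(j)}\qquad(j\in V).
\end{equation}
In words, the conditional law of $X_j$ given $X_{\nd(j)}$ depends only on $X_{\pa(j)}$. We shall use the fact that uncorrelated, jointly normal vectors are independent.

A \emph{$\D$-partial matrix} $\Gamma$ prescribes real numbers $\Gamma_{ij}=\Gamma_{ji}$ whenever $i$ and $j$ are equal or adjacent. It is \emph{partial positive definite}, written $\Gamma\in\Q$, if $\Gamma_C\succ0$ for each nonempty complete set $C$. A \emph{completion} of $\Gamma$ is a symmetric $p\times p$ matrix having the prescribed entries.

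\section{A triangular criterion for membership in $\PD$}\label{sec:tri}

In the following lemma $\D$ is arbitrary, and no positivity is assumed of $\Sigma$.

\begin{lemma}\label{lem}
Let $L$ be a $p\times p$ matrix with positive diagonal and with $L_{kj}=0$ for $k\notin\fa(j)$. If $\Sigma$ is symmetric and
\begin{equation}\label{eq:tri}
(\Sigma L)_{ij}=\delta_{ij}\qquad\text{for all } i\ge j,
\end{equation}
then $\Sigma\in\PD$.
\end{lemma}

\begin{proof}
Both $L'$ and $\Sigma L$ are upper triangular, so their product is too. The product is also symmetric, and therefore
\begin{equation}\label{eq:diag}
L'\Sigma L=\mathrm{diag}(L_{11},\dots,L_{pp}).
\end{equation}
As $L$ is invertible, $\Sigma\succ0$. Moreover, for $X\sim\mathrm N_p(0,\Sigma)$ the vector $Z=L'X$ has independent coordinates
\[
Z_j=L_{jj}X_j+\sum_{k\in\pa(j)}L_{kj}X_k .
\]
The set $A=\nd(j)$ contains the parents of its members, so $Z_A=(L_A)'X_A$ with $L_A$ invertible. Thus $X_A$ is a function of $Z_A$ and is independent of $Z_j$. Solving the last display for $X_j$ shows that its law given $X_A$ depends only on $X_{\pa(j)}$.
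\end{proof}

\section{Completable DAGs}\label{sec:main}

\begin{theorem}[Ben-David and Rajaratnam \cite{BR}]\label{thm}
For a DAG $\D$ the following are equivalent:
\begin{itemize}
\item[(a)] $\D$ is perfect;
\item[(b)] each $\Gamma\in\Q$ has a completion in $\PD$.
\end{itemize}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Let $\Gamma\in\Q$. Each family is complete, so $\Gamma_{\fa(j)}$ is fully prescribed and positive definite. Put
\begin{equation}\label{eq:L}
L_{kj}=\big((\Gamma_{\fa(j)})^{-1}\big)_{kj}\quad\text{for } k\in\fa(j),\qquad L_{kj}=0\quad\text{otherwise}.
\end{equation}
Then $L_{jj}>0$, and every completion $\Sigma$ of $\Gamma$ satisfies \eqref{eq:tri} for $i\in\fa(j)$. The remaining pairs $i>j$ are exactly the missing positions, and there \eqref{eq:tri} reads
\begin{equation}\label{eq:fill}
\Sigma_{ij}=-\frac1{L_{jj}}\sum_{k\in\pa(j)}\Sigma_{ik}L_{kj}.
\end{equation}
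Both indices of each $\Sigma_{ik}$ on the right exceed $j$. We may therefore take \eqref{eq:fill} as the definition of the missing entries $\Sigma_{ij}=\Sigma_{ji}$, for $j=p-1,\dots,1$. Lemma \ref{lem} gives $\Sigma\in\PD$.

\medskip
(b)$\Rightarrow$(a). Suppose that $a\to c\leftarrow b$ is an immorality, with $a>b$. Let $\Gamma$ be the $\D$-partial matrix that agrees with the identity except for
\[
\Gamma_{cc}=2,\qquad \Gamma_{ac}=\Gamma_{ca}=\Gamma_{bc}=\Gamma_{cb}=1 .
\]
A complete set $C$ omits $a$ or $b$, so $\Gamma_C$ is a direct sum of blocks of the forms $(1)$, $(2)$ and $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. Hence $\Gamma\in\Q$. Let $\Sigma\in\PD$ complete $\Gamma$, and let $X\sim\mathrm N_p(0,\Sigma)$. Since $c\notin\pa(b)$, the variable $X_b$ is uncorrelated with, and so independent of, $X_{\pa(b)}$. By \eqref{eq:markov} it is independent of $X_{\nd(b)}$, and in particular of $X_a$. Consequently
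\[
\mathrm{Var}(X_a+X_b-X_c)=1+1+2-2-2=0,
\]
which contradicts $\Sigma\succ0$.
\end{proof}

\begin{remark}
Formula \eqref{eq:fill} produces the same numbers as the procedure in \cite[Proposition 3.3]{BR}, as it must by the uniqueness proved below. The difference lies in the justification. There, each new trailing principal block is shown to be positive definite by means of the preceding one. Here the intermediate blocks are never examined, and positivity enters only through the numbers $L_{jj}$, which are known before any entry is filled in.
\end{remark}

\begin{example}
For the partial matrix \eqref{eq:example} and the chain $3\to2\to1$, formulas \eqref{eq:L} and \eqref{eq:fill} give
\[
\Sigma L=
\begin{pmatrix}1&1&1/2\\1&2&1\\1/2&1&1\end{pmatrix}
\begin{pmatrix}2&0&0\\-1&1&0\\0&-1&1\end{pmatrix}
=\begin{pmatrix}1&1/2&1/2\\0&1&1\\0&0&1\end{pmatrix},
\]
and $L'\Sigma L=\mathrm{diag}(2,1,1)$. When both arrows point to the middle vertex, the same data are, after relabelling, the counterexample used in the proof.
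\end{example}

\section{Uniqueness, inverse and determinant of the completion}\label{sec:inv}

Lemma \ref{lem} has a converse, valid for every DAG. It recovers the uniqueness in \cite[Proposition 3.3]{BR} and the formulas in \cite[Proposition 5.1]{BR}, with the inverse in factored form. The determinant of an empty matrix is taken to be $1$.

\begin{proposition}
Let $\Sigma\in\PD$, and define $L$ by \eqref{eq:L} with $\Sigma$ in place of $\Gamma$. Then \eqref{eq:tri} holds, $\Sigma$ is determined within $\PD$ by its diagonal and edge entries, and
\[
\Sigma^{-1}=L\,\mathrm{diag}(L_{11},\dots,L_{pp})^{-1}L',\qquad
\det\Sigma^{-1}=\prod_{j=1}^p L_{jj}=\prod_{j=1}^p\frac{\det\Sigma_{\pa(j)}}{\det\Sigma_{\fa(j)}} .
\]
\end{proposition}

\begin{proof}
Let $X\sim\mathrm N_p(0,\Sigma)$ and $Z=L'X$, so that $\mathrm{Cov}(X_i,Z_j)=(\Sigma L)_{ij}$. By the choice of $L$ this equals $\delta_{ij}$ for $i\in\fa(j)$, so $Z_j$ is independent of $X_{\pa(j)}$. Since $Z_j$ is a function of $X_{\fa(j)}$, \eqref{eq:markov} shows that its law given $X_{\nd(j)}$ equals its law given $X_{\pa(j)}$. Hence $Z_j$ is independent of every $X_i$ with $i>j$, which proves \eqref{eq:tri}.

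For $j=p-1,\dots,1$ in turn, the block $\Sigma_{\{j+1,\dots,p\}}$ and the diagonal and edge entries determine $\Sigma_{\fa(j)}$. They thus determine column $j$ of $L$ and, through \eqref{eq:fill}, the block $\Sigma_{\{j,\dots,p\}}$. This proves uniqueness. The formula for $\Sigma^{-1}$ follows by inverting \eqref{eq:diag}. The formula for the determinant follows from $\det(\Sigma L)=1$ and Cramer's rule for $L_{jj}$.
\end{proof}

\end{document}
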